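# Orthogonal Nonnegative Matrix Factorizations and Clustering: A Constant Relaxation Gap and a (3+ε)-Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ding, Li, Peng and Park interpreted orthogonal nonnegative matrix factorization (NMF) as K-means clustering, and bi-orthogonal NMF as clustering rows and columns together. We strengthen both statements. First, the link with clustering survives passage to a *convex* relaxation. On every input, the optimal error of orthogonal NMF is within a factor 32 of the value of a semidefinite program. The same proof bounds the integrality gap of the Peng–Wei relaxation of K-means by 32. Second, bi-orthogonal 2-factor NMF has a deterministic $(3+\varepsilon)$-approximation, and a single run serves all numbers of clusters. The previous ratio exceeds 240 even with an exact K-means solver. We also show that this problem has no approximation scheme unless P = NP, and lower the loss in reducing orthogonal NMF to K-means from 2 to $4/3+\varepsilon$.

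**Categories and Subject Descriptors:** I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Algorithms, Theory

**Keywords:** orthogonal NMF, K-means, semidefinite relaxation, integrality gap, approximation algorithm

## 1. INTRODUCTION

NMF entered data analysis through the work of Paatero and Tapper [16] and Lee and Seung [15]. Many of its applications, from documents to gene expression, use it to form clusters. Ding, Li, Peng and Park [13] explained this use through orthogonality. Their Theorem 1 identifies orthogonal NMF with K-means, and their Theorems 3 and 4 treat two orthogonal factors. The identification is not literal, because an orthogonal factor need not be constant on a cluster [11, 18]. The closest quantitative results are those of Charikar and Hu [11].

We first recall the models. For $X=(\mathbf x_1,\dots,\mathbf x_n)\in\mathbb R_+^{p\times n}$ and factors with $k$ columns, uni-orthogonal NMF is
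$$J_U=\min_{F,G\ge0}\|X-FG^T\|^2,\quad s.t.\ G^TG=I. \tag{1}$$
Bi-orthogonal NMF is
$$J_B=\min_{F,G\ge0}\|X-FG^T\|^2,\quad s.t.\ F^TF,\ G^TG\text{ diagonal}. \tag{2}$$
This is Eq.(14) of [13]. As in [11], we allow zero columns in its factors. The tri-factorization, with $S$ of size $k\times\ell$, is
$$J_T=\min_{F,S,G\ge0}\|X-FSG^T\|^2,\quad s.t.\ F^TF=I,\ G^TG=I. \tag{3}$$
We write $J_K$ for the optimal K-means cost of the columns with $k$ clusters.

Given an $\alpha$-approximation for weighted K-means, Charikar and Hu obtain ratio $2\alpha$ for Eq.(1). For Eq.(2) they obtain $2\alpha+(8\alpha+8)/\sin^2(\pi/12)$, which is about 568 at the recent K-means ratio $3+\ln2$ of [4]. Our results compare as follows.

| Quantity | Earlier bound | This paper |
|---|---|---|
| Semidefinite gap of Eq.(1) and of K-means | no constant known to us | 32 |
| Ratio for Eq.(1) from K-means | $2\alpha$ [11] | $4\alpha/3+\varepsilon$ |
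| Ratio for Eq.(2) | about $121\alpha+119$ [11] | $3+\varepsilon$ |
| Ratio for Eq.(2), $k\ge\min(p,n)$ | 15 [11] | $3+\varepsilon$ |

Throughout, $\|\cdot\|$ is the Frobenius norm and $\sigma(M)$ is the largest singular value of $M$ (zero if $M$ is empty). The best rank-one error is $\operatorname{res}(M)=\|M\|^2-\sigma(M)^2$. We put $t_+=\max(t,0)$. In Eq.(1) we assume $1\le k\le n$ and that $X$ has no zero column. In Eq.(3) we make the corresponding assumptions on both sides.

The relaxations are introduced in §2. Algorithms for Eqs.(1) and (2) follow in §3 and §4. The two main proofs occupy §5 and §6, and §7 gives the hardness result. Related work is discussed in §8, and §9 concludes.

## 2. RELAXED ORTHOGONAL NMF AND CLUSTERING

In Eq.(1), each row of $G$ has at most one nonzero entry. Nonnegative matrices have nonnegative leading singular vectors, so [18]
$$J_U=\min_{C_1,\dots,C_k}\sum_a\operatorname{res}(X_{C_a})=\min_{\mathbf f_1,\dots,\mathbf f_k}\sum_j\min_a\big(\|\mathbf x_j\|^2-(\mathbf f_a^T\mathbf x_j)^2\big). \tag{4}$$
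Here the $C_a$ partition the columns, and the $\mathbf f_a$ are nonnegative unit vectors, which we call rays.

For fixed $G$, the best $F$ is $XG$. The error is then $\operatorname{Tr}X(I-Z)X^T$, where $Z=GG^T$ belongs to the convex set
$$\mathcal Z_k=\{Z=Z^T:\ Z_{ij}\ge0,\ \ 0\preceq Z\preceq I,\ \ \operatorname{Tr}Z=k\}.$$
K-means has the same objective with $G$ a normalized cluster indicator, so that also $Z\mathbf 1=\mathbf 1$. Define
$$L_U=\min_{Z\in\mathcal Z_k}\operatorname{Tr}X(I-Z)X^T,\qquad L_K=\min_{Z\in\mathcal Z_k,\ Z\mathbf 1=\mathbf 1}\operatorname{Tr}X(I-Z)X^T. \tag{5}$$
The second program is the relaxation of Peng and Wei [17].

**Theorem 1.** For all $p,n,k$,
$$L_U\le J_U\le32L_U\quad\text{for nonnegative }X,$$
$$L_K\le J_K\le32L_K\quad\text{for every real }X.$$
Both upper bounds can be met using columns of $X$ as rays or centers. If $k+t\le n$ clusters are allowed while the relaxation keeps trace $k$, then 32 can be replaced by $5+27e^{-t/k}$.

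The proof is in §5. Nonnegativity of $Z$ is essential. Without it, $L_U$ becomes the spectral bound of [20]. For $k=2$, that bound vanishes on three distinct directions in a plane, although $J_U>0$.

The result carries over to three factors.

**Theorem 2.** Let $L$ be the sum of $L_U$ for $(X^T,k)$ and $L_U$ for $(X,\ell)$. Then $L/2\le J_T\le32L$.

**Proof.** A tri-factorization is a uni-orthogonal factorization of both $X$ and $X^T$, which gives the lower bound. For the upper bound we combine one-sided solutions, as is done for co-clustering in [3, 19]. Let $F,G$ be their optimal orthogonal factors, and set $S=F^TXG\ge0$. Then
$$\|X-FSG^T\|^2=\|X-FF^TX\|^2+\|FF^T(X-XGG^T)\|^2\le32L$$
by Theorem 1. □

## 3. COMPUTING UNI-ORTHOGONAL NMF

Charikar and Hu observe that the argument of [13] gives no reduction in either direction. We improve their reduction and add a converse.

**Theorem 3.** Fix $\varepsilon>0$.

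(a) One call to an $\alpha$-approximation for weighted K-means gives a $(4\alpha/3+\varepsilon)$-approximation for Eq.(1).

(b) One call to an $\alpha$-approximation for Eq.(1) gives an $(\alpha+\varepsilon)$-approximation for K-means.

**Proof.** (a) As in [11], give $\mathbf x_j/\|\mathbf x_j\|$ the weight $w_j=\|\mathbf x_j\|^2$. Now add the origin with weight $4\alpha\|X\|^2/(3\eta^2)$, where $0<\eta<1$, and ask for $k+1$ clusters.

For $t\in[0,1]$ we have $\min(1,2-2t)\le\frac43(1-t^2)$. By Eq.(4), the origin and the optimal $\mathbf f_a$ therefore form a solution of cost at most $\frac43J_U$. The returned solution costs at most $\frac43\alpha J_U\le\frac43\alpha\|X\|^2$, so the center serving the origin has norm at most $\eta$.

Discard that center and use the directions of the positive parts of the others as rays, choosing any ray when a positive part is zero. A column served by the discarded center paid at least $(1-\eta)^2w_j$ and now pays at most $w_j$. No other column pays more than before. The ratio is thus at most $\frac43\alpha(1-\eta)^{-2}$, and we take $\eta$ small.

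(b) Translate the data to be nonnegative and let $\Delta=\max_j\|\mathbf x_j\|$. Append a coordinate $M>0$ to every column, obtaining $\hat X$. Let $C$ be a cluster with K-means cost $J(C)$. Replacing its columns by their centroid shows that $\operatorname{res}(\hat X_C)\le J(C)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\hat X_C^T\hat X_C$. Summing its $2\times2$ principal minors gives
$$\|\hat X_C\|^2\operatorname{res}(\hat X_C)\ge\sum_{a<b}\lambda_a\lambda_b\ge M^2\sum_{\{i,j\}\subseteq C}\|\mathbf x_i-\mathbf x_j\|^2=M^2|C|J(C).$$
Since $\|\hat X_C\|^2\le|C|(M^2+\Delta^2)$, the two costs of every partition agree within a factor $1+\Delta^2/M^2$. Take $M$ large. □

## 4. COMPUTING BI-ORTHOGONAL NMF

A *block* $B=(R,C)$ is a set of rows together with a set of columns, either of which may be empty. Its submatrix is $X_B$. Blocks are *disjoint* if they share no row and no column. A feasible product in Eq.(2) is a sum of rank-one matrices on disjoint blocks, so
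$$J_B=\|X\|^2-\max_{B_1,\dots,B_k\text{ disjoint}}\ \sum_t\sigma(X_{B_t})^2. \tag{6}$$

Clustering the two sides separately can fail. Take $k=2$ and $X=\begin{pmatrix}1+\eta&1\\1&1+\eta\end{pmatrix}$ with small $\eta>0$. K-means separates the rows and separates the columns. Any solution on these clusters has error at least 2, whereas a single block has error $\eta^2$.

We instead extract one block at a time. Let $a_i$ and $b_j$ be the squared norms of row $i$ and column $j$ of the *current* matrix. Put
$$\mu(B)=a(R)+b(C),\qquad a(R)=\sum_{i\in R}a_i,\quad b(C)=\sum_{j\in C}b_j.$$
Fix an integer $s\ge1$ and repeat the following steps $k$ times.

**Propose rows.** For each multiset of $s$ nonzero columns, let $\mathbf h$ be the sum of their normalizations $\mathbf x_j/\|\mathbf x_j\|$. Sort the rows with $h_i>0$ by decreasing $h_i^2/a_i$. For each nonempty prefix $R'$, let $\mathbf f$ be $\mathbf h$ restricted to $R'$ and scaled to unit length.

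**Propose columns.** For each such $\mathbf f$, set
$$C'=\{j:3(\mathbf f^T\mathbf x_j)^2>b_j\},\qquad g_j=\begin{cases}\mathbf f^T\mathbf x_j,&j\in C',\\0,&\text{otherwise}.\end{cases}$$
The candidate $A=(R',C')$ receives
$$\operatorname{score}(A)=3\|\mathbf g\|^2-\mu(A). \tag{7}$$
The empty block, with zero vectors and score 0, is also a candidate.

**Update.** Choose a candidate of largest score. Append its $\mathbf f$ to $F$ and its $\mathbf g$ to $G$, padded with zeros. Delete its rows and columns from the current matrix.

**Theorem 4.** The output is feasible for Eq.(2) and satisfies
$$\|X-FG^T\|^2\le\Big(3+\frac{18}{\sqrt s}+\frac{24}s\Big)J_B.$$
For fixed $s$, the algorithm uses $O(kn^sp(n+\log p))$ arithmetic operations, comparisons and square roots.

The proof is in §6. Taking $s=\lceil(42/\varepsilon)^2\rceil$ gives ratio $3+\varepsilon$. No step depends on $k$, so the first $k$ blocks of one run meet this bound for every $k$ at once.

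## 5. RELAXED NMF: BOUNDING THE GAP

We read the diagonal of $Z$ as a fractional choice of centers. For points with Euclidean distances $d_{jv}$ and weights $w_j>0$, the standard linear program is
$$\mathrm{LP}=\min\sum_{j,v}w_j\pi_{jv}d_{jv}^2,\quad s.t.\ \sum_v\pi_{jv}=1,\ \ 0\le\pi_{jv}\le y_v,\ \ \sum_vy_v\le k. \tag{8}$$
We use the integrality gap bound of Ahmadian, Norouzi-Fard, Svensson and Ward [2]: there is a set $T$ of at most $k$ of the points with
$$\sum_jw_j\min_{v\in T}d_{jv}^2\le6.36\,\mathrm{LP}. \tag{9}$$
The weighted form follows from the unweighted one by replication, scaling and continuity.

We cannot simply take $\pi=Z$, because Eq.(5) does not imply $Z_{jv}\le Z_{vv}$. It does imply $Z_{jv}\le\sqrt{Z_{jj}Z_{vv}}$, and the next proposition makes this enough.

**Proposition 5.** Let $r,r',d\ge0$ with $|r-r'|\le d$, and set $Q=\sqrt{(r^2-d^2)_+(r'^2-d^2)_+}$. Then
$$\tfrac12(r^2+r'^2)-Q\le\tfrac52d^2. \tag{10}$$
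If also $r,r',d\le1$, then
$$\sqrt{(5-r^2)(5-r'^2)}+Q\ge5\sqrt{1-d^2}. \tag{11}$$

**Proof.** Assume $r\le r'$. If $r\le d$, then $r'\le2d$, which gives Eq.(10). Eq.(11) follows from $(5-d^2)(5-4d^2)\ge25(1-d^2)$.

Now let $r>d$. Put $\eta=\sqrt{r'^2-d^2}-\sqrt{r^2-d^2}$ and $q=r(r+d)\ge2d^2$. Raising $r'$ to $r+d$ can only increase $\eta$, so
$$\eta^2\le d^2+\big(\sqrt q-\sqrt{q-2d^2}\big)^2\le d^2+4d^4/q\le3d^2.$$
The left side of Eq.(10) equals $d^2+\eta^2/2$, so Eq.(10) holds.

For Eq.(11), put $\xi=\sqrt{5-r^2}-\sqrt{5-r'^2}$. Both roots are at least 2, so $0\le\xi\le d(r+r')/4$. The left side of Eq.(11) equals $5-d^2-(\xi^2+\eta^2)/2$. The right side is at most $5-\frac52d^2-\frac58d^4$. It therefore suffices to show
$$\xi^2+\eta^2\le3d^2+\tfrac54d^4.$$
If $q\le4d^2$, then $(r+r')^2\le4q+d^2\le17d^2$, so $\xi^2\le\frac{17}{16}d^4$. If $q>4d^2$, then $\eta^2\le2d^2$ and $\xi^2\le d^2/4$. The inequality holds in both cases. □

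**Proof of Theorem 1.** The lower bounds hold because Eq.(5) consists of relaxations.

For K-means, take $w_j=1$ and $d_{jv}=\|\mathbf x_j-\mathbf x_v\|$. For NMF, take $w_j=\|\mathbf x_j\|^2$ and let $d_{jv}$ be the sine of the angle between $\mathbf x_j$ and $\mathbf x_v$. This is the Euclidean distance between the matrices $\mathbf x_j\mathbf x_j^T/(\sqrt2w_j)$ and $\mathbf x_v\mathbf x_v^T/(\sqrt2w_v)$. In either case, the left side of Eq.(9) is the cost of using the columns in $T$ as centers or rays.

Let $L$ be the relevant value in Eq.(5), attained at $Z$. We show that $\mathrm{LP}\le5L$.

**A fractional clustering.** Set $y_v=Z_{vv}$, so $\sum_vy_v=k$. Let $r_j$ be the least radius at which the closed ball around $j$ has $y$-mass at least 1. The triangle inequality gives $|r_j-r_v|\le d_{jv}$. Assign each $j$ to its nearest unit of mass. This uses all mass at distance below $r_j$ and takes the rest at distance exactly $r_j$. Hence
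$$\mathrm{LP}\le\sum_jw_jr_j^2-\sum_{j,v}w_jy_v(r_j^2-d_{jv}^2)_+.$$
Let $Q_{jv}$ be the quantity of Proposition 5 for $r_j,r_v,d_{jv}$. The average of the $(j,v)$ and $(v,j)$ terms of the last sum is at least their geometric mean $\sqrt{y_jy_v}\sqrt{w_jw_v}\,Q_{jv}$. Since $Z\succeq0$, we have $\sqrt{y_jy_v}\ge Z_{jv}$. Therefore
$$\mathrm{LP}\le\sum_jw_jr_j^2-\sum_{j,v}Z_{jv}\sqrt{w_jw_v}\,Q_{jv}. \tag{12}$$

**K-means.** Here $Z$ is symmetric and nonnegative, with unit row sums. Eqs.(10,12) give
$$\mathrm{LP}\le\sum_{j,v}Z_{jv}\Big(\frac{r_j^2+r_v^2}2-Q_{jv}\Big)\le\frac52\sum_{j,v}Z_{jv}d_{jv}^2=5L_K.$$

**Orthogonal NMF.** Here all distances and radii are at most 1. Set $\psi_j=\sqrt{w_j(5-r_j^2)}$, and add $\psi^T(I-Z)\psi\ge0$ to the right side of Eq.(12). By Eq.(11) and $Z_{jv}\ge0$,
$$\mathrm{LP}\le5\sum_jw_j-5\sum_{j,v}Z_{jv}\sqrt{w_jw_v(1-d_{jv}^2)}=5\Big(\|X\|^2-\sum_{j,v}Z_{jv}\mathbf x_j^T\mathbf x_v\Big)=5L_U.$$

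In both cases, Eq.(9) now gives a solution of cost at most $31.8L$.

**Extra clusters.** We use the usual greedy argument. Suppose $j$ currently has squared distance $\delta_j$ to its center, and the total cost is $J$. With $(\pi,y)$ as above,
$$\sum_vy_v\sum_jw_j(\delta_j-d_{jv}^2)_+\ge\sum_{j,v}w_j\pi_{jv}(\delta_j-d_{jv}^2)\ge J-5L.$$
So adding some column lowers the cost by at least $(J-5L)/k$. After $t$ additions the cost is at most $(5+27e^{-t/k})L$. □

## 6. BI-ORTHOGONAL NMF: CORRECTNESS AND APPROXIMATION RATIO

Put $\beta=1+9/\sqrt s+12/s$, so that $\rho=1+2\beta$ is the ratio in Theorem 4. For a block of the current matrix, define
$$V(B)=\rho\,\sigma(X_B)^2-\beta\mu(B).$$
We show that the chosen block scores at least $V(B)$ for every $B$. We then show that deleting it does limited damage to all but one of the blocks of any other solution.

### 6.1 Finding a Block

**Proposition 6.** For every block $B=(R,C)$, some candidate has score at least $V(B)$.

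**Proof.** Write $\sigma=\sigma(X_B)$. If $\sigma=0$, the empty candidate suffices. Otherwise put
$$\kappa=(a(R)-\sigma^2)+(b(C)-\sigma^2),$$
a sum of two nonnegative terms. Let $\mathbf v\ge0$ be a unit leading right singular vector of $X_B$, padded with zeros. Set $\mathbf u=X\mathbf v$ and $W=\sum_jv_j\|\mathbf x_j\|$. Then
$$\sigma^2=\sum_{i\in R}u_i^2\le\|\mathbf u\|^2\le W^2\le b(C).$$

We apply the sampling argument of [14]. Draw column $j$ with probability $v_j\|\mathbf x_j\|/W$. The vector $W\mathbf x_j/\|\mathbf x_j\|$ has mean $\mathbf u$ and total variance $W^2-\|\mathbf u\|^2\le\kappa$. Averaging $s$ independent draws shows that some $\mathbf h$ tried by the algorithm satisfies
$$(W/s)\mathbf h=\mathbf u+\mathbf e,\qquad\|\mathbf e\|^2\le\kappa/s.$$

The set $R'=\{i:3(u_i+e_i)^2>a_i\}$ is a prefix for this $\mathbf h$. Let $A$ be its candidate. If $R'$ is nonempty, the restriction of $\mathbf u+\mathbf e$ to $R'$ is a multiple of $\mathbf f$. Hence
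$$\sum_{j\in C}(\mathbf f^T\mathbf x_j)^2\ge(\mathbf f^T\mathbf u)^2\ge\sum_{i\in R'}(u_i^2-e_i^2).$$
For this $\mathbf f$, the set $C'$ maximizes Eq.(7) among all column sets, so
$$\operatorname{score}(A)\ge\sum_{i\in R'}(3u_i^2-3e_i^2-a_i)-b(C). \tag{13}$$
This also holds for empty $R'$, with the empty candidate.

We compare Eq.(13), row by row, with
$$3\sigma^2-\mu(B)=\sum_{i\in R}(3u_i^2-a_i)-b(C).$$
Set $\tau_i=\sqrt{a_i-u_i^2}$ for $i\in R$, and $\tau_i=u_i$ otherwise. Then $\|\tau\|^2=a(R)+\|\mathbf u\|^2-2\sigma^2\le\kappa$. There are three cases.

- A row in $R\cap R'$ loses $3e_i^2$.
- A row in $R'\setminus R$ loses $a_i-3u_i^2+3e_i^2\le6\tau_i|e_i|+6e_i^2$.
- A row in $R\setminus R'$ loses $3u_i^2-a_i\le6u_i|e_i|-3e_i^2$. For such a row, $\sqrt3(u_i-|e_i|)\le\sqrt{a_i}\le u_i+\tau_i$, so $u_i\le\frac32\tau_i+\frac52|e_i|$.

Each loss is at most $9\tau_i|e_i|+12e_i^2$. By Cauchy–Schwarz, the total is at most $(\beta-1)\kappa$. Since $3\sigma^2-\mu(B)=\sigma^2-\kappa$, the score is at least $\sigma^2-\beta\kappa=V(B)$. □

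### 6.2 Deleting a Block

A matrix close to rank one cannot contain two heavy, nearly isolated blocks. The next proposition makes this quantitative.

**Proposition 7.** Let $B_1,\dots,B_k$ be disjoint blocks of a matrix $M$. Let $D_t=\|M_{B_t}\|^2$, and let $O_t$ be the sum of squares of the entries with exactly one index in $B_t$. If $t_0$ maximizes $\sigma(M_{B_t})$, then
$$\sum_{t\ne t_0}(D_t-O_t)\le2\operatorname{res}(M).$$

**Proof.** Delete the rows and columns of the blocks $B_t$, $t\ne t_0$, one block at a time. Just before $B_t$ is deleted, write the remaining matrix as $N$ and define $H$ by
$$N=\begin{pmatrix}P&Y\\Y'&M_{B_t}\end{pmatrix},\qquad H=\begin{pmatrix}\sigma(P)&y\\y'&d\end{pmatrix},$$
where $y=\|Y\|$, $y'=\|Y'\|$ and $d=\sigma(M_{B_t})$. The triangle inequality, applied blockwise, gives $\sigma(N)\le\sigma(H)$. Also $\sigma(P)\ge d$, since $P$ contains $M_{B_{t_0}}$.

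Let $\nu$ be the smaller singular value of $H$. Every unit vector $\mathbf z$ satisfies $\|H\mathbf z\|\ge\mathbf z^TH\mathbf z\ge d-(y+y')/2$. Thus $d\le\nu+(y+y')/2$, and
$$d^2\le2\nu^2+y^2+y'^2\le2\nu^2+O_t.$$
Using $\sigma(H)^2=\sigma(P)^2+y^2+y'^2+d^2-\nu^2$ and $d^2\le D_t$, we obtain
$$\operatorname{res}(N)-\operatorname{res}(P)\ge D_t-d^2+\nu^2\ge\tfrac12(D_t-O_t).$$
The left sides telescope, and the last residual is nonnegative. □

**Proposition 8.** Let $B_1,\dots,B_k$ be disjoint blocks of $X$, and let $A$ be any block. Delete the rows and columns of $A$. Let $B_t'$ be what remains of $B_t$, and let $V'$ denote $V$ in the remaining matrix. For some $t_0$,
$$\sum_{t\ne t_0}\big(V(B_t)-V'(B_t')\big)\le\mu(A)-2\sigma(X_A)^2.$$

**Proof.** Define three sums of squared entries:

- $D_t$ is over the entries lying in both $X_A$ and $X_{B_t}$;
- $E_t$ is over the entries of $X_{B_t}$ with exactly one index in $A$;
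- $O_t$ is over the entries of $X_A$ with exactly one index in $B_t$.

Deleting a row or column lowers $\sigma^2$ by at most its squared norm. Hence $\sigma(X_{B_t})^2$ falls by at most $D_t+E_t$. The sum $\mu(B_t)$ counts each squared entry once for each of its indices in $B_t$, so it falls by at least $2D_t+2E_t+O_t$. Since $\rho-2\beta=1$ and $\beta\ge1$,
$$V(B_t)-V'(B_t')\le D_t+E_t-O_t.$$

The squared entries with exactly one index in $A$ sum to $\mu(A)-2\|X_A\|^2$. By disjointness, this bounds $\sum_tE_t$. Proposition 7, applied to $X_A$ and its intersections with the $B_t$, gives
$$\sum_{t\ne t_0}(D_t-O_t)\le2\|X_A\|^2-2\sigma(X_A)^2.$$
Adding the two bounds completes the proof. □

**Proof of Theorem 4.** The chosen blocks are disjoint, so the output is feasible. On each block, $\mathbf g$ holds the projection coefficients onto $\mathbf f$. Therefore
$$\|X-FG^T\|^2=\|X\|^2-\|G\|^2. \tag{14}$$

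We prove by induction on $k$ that, for every nonnegative matrix and any $k$ disjoint blocks,
$$\|G\|^2\ge\sum_{t=1}^kV(B_t). \tag{15}$$
The case $k=0$ is trivial. Let $A$ be the first chosen block, with vector $\mathbf g$, and take $t_0$ from Proposition 8. Proposition 6 gives $V(B_{t_0})\le3\|\mathbf g\|^2-\mu(A)$. Also $\|\mathbf g\|\le\sigma(X_A)$. Consequently,
$$\sum_tV(B_t)\le3\|\mathbf g\|^2-2\sigma(X_A)^2+\sum_{t\ne t_0}V'(B_t')\le\|\mathbf g\|^2+\sum_{t\ne t_0}V'(B_t').$$
By induction, the last sum is at most the total squared norm of the other $k-1$ columns of $G$. This proves Eq.(15).

Now take the optimal blocks of Eq.(6). Disjointness gives $\sum_t\mu(B_t)\le2\|X\|^2$, so
$$\|G\|^2\ge\rho(\|X\|^2-J_B)-2\beta\|X\|^2=\|X\|^2-\rho J_B.$$
Eq.(14) gives the claimed ratio.

Each round tries at most $n^s$ vectors $\mathbf h$. For each one, sorting takes $O(p\log p)$ operations, and extending a prefix by one row updates all inner products in $O(n)$ operations. □

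## 7. BI-ORTHOGONAL NMF: HARDNESThe ratio in Theorem 4 cannot be brought arbitrarily close to 1 unless P = NP. We adapt the incidence-matrix reduction used for K-means in [7].

**Theorem 9.** For some absolute constant $c>1$, it is NP-hard to approximate Eq.(2) within a factor $c$, even for binary $X$.

**Proof.** There is $\gamma>0$ for which the following is NP-hard [12]. Given a graph of maximum degree 3 and an integer $k$, distinguish whether its minimum vertex cover has size at most $k$ or at least $(1+\gamma)k$. If it has $m$ edges, we may assume $k\le m\le3k$. In the second case, any $k$ vertices miss at least $\gamma k\ge\gamma m/3$ edges.

Replace each vertex by $t=\lceil72/\gamma^2\rceil$ copies and each edge by a complete bipartite graph. Put $m'=t^2m$ and $k'=tk$. Choosing a fraction $z_v$ of the copies of each $v$ misses $t^2\sum_{uv}(1-z_u)(1-z_v)$ edges. This expression is nonincreasing in each coordinate and concave under transfers between two coordinates. Its minimum subject to $\sum_vz_v\le k$ is therefore attained at a binary vector, as in [1]. So in the second case, any $k'$ vertices miss at least $\gamma m'/3$ edges.

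Let $X$ be the vertex–edge incidence matrix of the new graph, and allow $k'$ blocks. Then $\|X\|^2=2m'$. In the first case, assigning each edge to a covering vertex gives one-row blocks with total error $m'$.

In the second case, consider a block whose edge set $C$ has maximum degree $\Delta(C)$. The matrix $X_CX_C^T$ is the sum of the degree and adjacency matrices of $C$. Hence the block has $\sigma^2\le\Delta(C)+\sqrt{2|C|}$. Over $k'$ disjoint blocks, the terms $\Delta(C)$ count distinct edges covered by at most $k'$ vertices. Thus
$$\sum\sigma^2\le(1-\gamma/3)m'+\sqrt{2k'm'}\le(1-\gamma/6)m',$$
and Eq.(6) gives $J_B\ge(1+\gamma/6)m'$. □

## 8. RELATED RELAXATIONS AND FACTORIZATIONS

The Peng–Wei relaxation is known to recover well-separated planted clusters [6]. Theorem 1 needs no separation or data model. It concerns the strength of the relaxation as a lower bound, and does not improve the approximation ratio for K-means obtained in [4] by other methods. The step that is new here is $\mathrm{LP}\le5L$, and the rounding in Eq.(9) is due to [2].

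Approximation schemes for one orthogonal factor appear in [5, 8], with running time exponential in $k$. Repeated extraction of nearly rank-one submatrices goes back at least to rank-one downdating [9]. Our quantity $\kappa/2$ charges a block its internal error and half of its boundary. It is modeled on the cluster costs used in correlation clustering [10], whose connection with Eq.(2) was pointed out in [11].

## 9. SUMMARY

A semidefinite program determines the optimum of orthogonal NMF up to an absolute constant, and the same holds for K-means and for the tri-factorization. The approximability of uni-orthogonal NMF lies between that of K-means and 4/3 times that of weighted K-means. Bi-orthogonal 2-factor NMF has a $(3+\varepsilon)$-approximation, but no approximation scheme unless P = NP. We do not claim that the constants 32, 4/3 and 3 are optimal.
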